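\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\def\RR{\mathbb R}
\def\EE{\mathbb E}
\def\PP{\mathbb P}
\def\eps{\varepsilon}
\def\cN{\mathcal N}
\def\STAB{\mathrm{STAB}}
\newcommand{\at}[1]{\langle #1\rangle}

\begin{document}

\title{Faithful aggregations of Boole's union-bounding problem and minors of spaces of quadratic pseudo-Boolean functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hailperin's linear program gives the best possible bounds for the probability of a union of $n$ events from their individual and pairwise probabilities. If the pairwise probabilities are aggregated into $n$ row sums, a program of polynomial size extracts everything that the remaining data imply. Without aggregation the problem is NP-hard. We ask how many linear combinations of the pairwise probabilities a small model can exploit completely, when the combinations may be chosen freely. For linear and semidefinite models of size $N$, where $n^3\le N\le 2^n$, the answer is $\Theta(n\log N)$. The proof rests on an extension of the theorems of Mader, Kostochka and Thomason from graphs to arbitrary linear spaces of quadratic pseudo-Boolean functions. It shows that any $tn$ independent combinations contain, as a special case, Boole's unaggregated problem for $\Omega(t/\sqrt{\log t})$ events.
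\end{abstract}

\section{Introduction}

Suppose that we know the probabilities $p_i$ of $n$ events and the probabilities $p_{ij}$ of their pairwise intersections. Boole's union-bounding problem \cite{Boole} is to find the range of possible values for the probability of their union. Hailperin \cite{Hai} wrote it as a linear program with $2^n$ variables, and Kaski, Mannila and Mohapatra \cite{KMM} recently proved that it is NP-hard even for consistent inputs. Many efficiently computable bounds come from aggregating the variables and equations of Hailperin's model; see \cite{BSTV} for an overview.

Boros and Lee \cite{BL} arranged these aggregations in a hierarchy, and described for each level the inequalities that make it lossless for the data it keeps. Their level $1$ is the model of Pr\'ekopa and Gao \cite{PG}, which keeps the $p_i$ and the $n$ sums $\sum_{j\ne i}p_{ij}$. Here $O(n^2)$ inequalities suffice, as first shown by Qiu, Ahmed and Dey \cite{QAD}; see also \cite{YAT}. Level $2$ keeps all $\binom n2$ pairwise probabilities, and its description in \cite{BL} involves all extremal nonnegative quadratic pseudo-Boolean functions.

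This leaves a wide range between the two levels. One may keep block sums, weighted sums as in \cite{YATw}, or any other linear combinations of the $p_{ij}$. \emph{How many such combinations can a model of polynomial size keep, if it must return the best possible bound for the data it keeps?} It is conceivable that a well chosen system of $n^{3/2}$ combinations, say, has enough structure to admit a small model.

We show that there is no such system. Whichever $tn$ linearly independent combinations are kept in addition to the $p_i$, a linear or semidefinite model for the best possible lower bound, or for the best possible upper bound, has size $2^{\Omega(t)}$ (Theorem \ref{t-size}). This holds even if the model only has to be correct on consistent inputs. A simple aggregation, given in Section \ref{s-upper}, has size $2^{O(t)}n^2$. Thus polynomial size allows $\Theta(n\log n)$ combinations and no more. Under a standard hypothesis the same threshold applies to polynomial time algorithms (Corollary \ref{c-eth}).

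The closest earlier work concerns the case in which some $p_{ij}$ are kept and the others are discarded. The data are then indexed by a graph, and the consistent inputs form the correlation polytope of that graph. Its extension complexity is exponential for complete graphs \cite{FMPTW,KW}, and Aboulker et al.\ \cite{AFHMS} observed that it is monotone under graph minors. A graph of large average degree has large minors \cite{Mader,Kos,Tho,RW}, and Pelleriti and Pokutta \cite{PP} have just obtained truly exponential lower bounds for sparse graphs. Together these results handle the correlation polytopes of dense graphs. They do not apply to general linear combinations, from which it may be impossible to recover even one $p_{ij}$.

Our main contribution, in Section \ref{s-minor}, is a theorem that reduces general combinations to graphs. Starting from any $tn$ independent combinations, one can make some events impossible and make some events coincide, in ways that the data certify, until the data determine the $p_{ij}$ on a graph of average degree $\Omega(t)$. We know of no earlier result of this kind. In Section \ref{s-size} we derive the lower bounds from it.

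\section{Notation and terminology}

Let $V$ be a set of $n$ indices, let $A_i$, $i\in V$, be events, and let $Z=(Z_i\mid i\in V)$ be the vector of their indicators. We write $\chi_S$ for the characteristic vector of $S\subseteq V$. A \emph{quadratic pseudo-Boolean function} (QPBF) is a multilinear polynomial of degree at most two on $\{0,1\}^V$. To know a linear combination of the $p_i$ and $p_{ij}$ is to know the expectation of a QPBF.

A \emph{data space} on $V$ is a linear space $W$ of QPBFs that contains all affine functions. The number of independent combinations of pairwise probabilities that it provides is
\[
D(W)=\dim W-|V|-1 .
\]
An \emph{input} is a linear functional $p$ on $W$ with $p(1)=1$. Hailperin's model for these data is
\begin{equation}\label{e-H}
\begin{array}{rll}
\min/\max & \displaystyle\sum_{S\neq\emptyset}x_S\\[4mm]
\text{s.t.} & \displaystyle\sum_{S\subseteq V}F(\chi_S)\,x_S=p(F) & \text{for all } F\in W,\\[4mm]
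& x_S\ge0 & \text{for all } S\subseteq V.
\end{array}
\end{equation}
Here $x_S$ is the probability of the \emph{atom} $Z=\chi_S$. A feasible solution is a \emph{realization} of $p$, and $p$ is \emph{consistent} if it has one. We denote the two optimal values by $LB_W(p)$ and $UB_W(p)$.

A \emph{model of size $N$} for $W$ is an optimization problem in any number of real variables $y$, of the following form. The objective is an affine function of $(y,p)$. The constraints are affine equations in $(y,p)$, together with either $N$ affine inequalities in $(y,p)$ (a \emph{linear} model) or one linear matrix inequality of order $N$ in $(y,p)$ (a \emph{semidefinite} model). The coefficients are arbitrary reals that do not depend on $p$. A model is \emph{lower-sharp} if for every consistent $p$ its minimum is attained and equals $LB_W(p)$. \emph{Upper-sharp} models are defined likewise. An aggregation of the variables of \eqref{e-H} is \emph{faithful} \cite{BL} if each of its feasible solutions comes from a realization. Such an aggregation is both lower- and upper-sharp.

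The \emph{graph} $\Gamma(W)$ has vertex set $V$, and $uv$ is an edge if $Z_uZ_v\in W$. This graph may have no edges even when $D(W)=\binom n2-1$: take the QPBFs whose quadratic coefficients sum to zero. We use two operations, each of which produces a data space with one variable fewer.
\begin{itemize}
\item To \emph{delete} $u$, substitute $Z_u=0$ in all members of $W$.
\item To \emph{contract} an edge $uv$ of $\Gamma(W)$, substitute $Z_u=Z_v$ in all members of $W$.
\end{itemize}
A \emph{minor} of $W$ is a space on at least one variable obtained by a sequence of these operations. We write $W[X]$ for the result of deleting $V\setminus X$. Both operations may create new edges, and neither destroys an edge whose ends remain distinct variables. Hence, if a graph $R$ is a minor of $\Gamma(W)$, then $W$ has a minor on the vertex set of $R$ whose graph contains $R$.

The following is the analogue of Observation 5 in \cite{AFHMS}.

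\begin{lemma}\label{l-transfer}
Let $W'$ be a minor of $W$. A lower-sharp (upper-sharp) model for $W$ yields one of the same type and size for $W'$.
\end{lemma}

\begin{proof}
It suffices to consider one operation. It is given by an injection $\iota$ of the smaller cube into the larger one with $\iota(0)=0$, and $W'=\{F\circ\iota\mid F\in W\}$. For a consistent input $p'$ on $W'$ put $p(F)=p'(F\circ\iota)$. Every realization of $p'$ is mapped by $\iota$ to a realization of $p$ with the same union probability. Conversely, $p$ vanishes on $Z_u$ in the case of a deletion, and on $Z_u+Z_v-2Z_uZ_v\in W$ in the case of a contraction. So every realization of $p$ is supported on the image of $\iota$, and comes from a realization of $p'$. Thus $p$ and $p'$ have the same bounds, and we substitute the linear map $p'\mapsto p$ into the model.
\end{proof}

\section{The Aggregation with Distinguished Events}\label{s-upper}

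Fix $T\subseteq V$ with $|T|=h$, where $1\le h\le n-1$. Let $W_T$ be spanned by the affine functions, the Pr\'ekopa--Gao functions $Z_i\sum_{j\ne i}Z_j$ for $i\in V$, and the products $Z_iZ_j$ with $i\in T$. Then
\[
D(W_T)\ \ge\ h(n-h)+\binom h2\ \ge\ \frac{hn}2 .
\]
We obtain a model by applying the description of level $1$ from \cite{QAD,BL} once for every outcome of the events in $T$.

\begin{theorem}\label{t-upper}
The space $W_T$ has a faithful linear aggregation of size at most $2^{h+1}n^2$.
\end{theorem}

\begin{proof}
For $J\subseteq T$ and $0\le k\le n-h$, consider the class of sets $S$ with $S\cap T=J$ and $|S\setminus T|=k$. Let $y^{J,k}$ be the sum of $x_S$ over this class. For $i\notin T$, let $y_i^{J,k}$ be the sum over those of its members that contain $i$. On each class, every $F\in W_T$ agrees with an affine function of $(Z_i\mid i\notin T)$. Hence the equations of \eqref{e-H} are linear in $y$, and the objective is $1-y^{\emptyset,0}$. We add the constraints
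\[
0\le y_i^{J,k}\le y^{J,k}\quad(i\notin T),\qquad \sum_{i\notin T}y_i^{J,k}=k\,y^{J,k}.
\]
The polytope $\{z\in[0,1]^{V\setminus T}\mid\sum_i z_i=k\}$ has integral vertices. So every solution comes, class by class, from a nonnegative $x$. There are $2^{h+1}(n-h)(n-h+1)$ inequalities.
\end{proof}

\section{Minors of Data Spaces}\label{s-minor}

In this section we show that a space with $D(W)\ge t|V|$ has a minor whose graph has average degree $\Omega(t)$. Define the \emph{star} of $v\in V$ to be the linear space
\[
\Bigl\{\ell\in\RR^V\Bigm|\ \ell_v=0,\ \ Z_v\sum_{u}\ell_uZ_u\in W\Bigr\}.
\]
The members of $W$ that vanish when $Z_v=0$ are the functions $Z_v(c+\sum_u\ell_uZ_u)$ with $c\in\RR$ and $\ell$ in the star. Therefore deleting $v$ decreases $D(W)$ by exactly the dimension of its star.

The proof will be by contradiction, and Lemmas \ref{l-sample}--\ref{l-cheap} concern a minimal counterexample. In them we assume that $W$, an integer $\tau\ge1$, and a real $0<\eps\le1/3000$ satisfy:
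\begin{itemize}
\item[(A1)] every star of $W$ has dimension at least $\tau$;
\item[(A2)] every minor $W'$ of $W$, on a set $V'$, has $D(W')\le\tau|V'|$;
\item[(A3)] for every nonempty $X\subseteq V$, the graph $\Gamma(W[X])$ has average degree at most $\eps\tau$.
\end{itemize}

Fix a $\tau$-dimensional subspace $L_v$ of the star of each $v$. Let $L_v|_X$ be its projection on the coordinates in $X$, and put
\[
r_v(X)=\dim L_v|_X .
\]
This is the rank function of a matroid on $V$ of rank $\tau$, in which $v$ is a loop. We say that \emph{$v$ isolates $u$ in $X$} if $u\in X$ and $r_v(X-u)<r_v(X)$. Equivalently, some $\ell\in L_v$ has $\ell_u=1$ and vanishes on $X-u$. The following facts are immediate.
\begin{itemize}
\item In any set, $v$ isolates at most $\tau$ elements. It never isolates itself, and the elements it isolates do not depend on whether $v$ belongs to the set.
\item If $v$ isolates $u$ in $X$, then it does so in every subset of $X$ containing $u$.
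\item If $v\in X$ isolates $u$ in $X$, then $uv$ is an edge of $\Gamma(W[X])$. By (A3), there are at most $\eps\tau|X|$ such ordered pairs $(v,u)$.
\end{itemize}
For nonempty $G\subseteq V$, the \emph{loss} in replacing a set $H$ by a set $H'$ is
\[
\lambda_G(H,H')=\frac1{|G|}\sum_{v\in G}\max\{0,\ r_v(H)-r_v(H')\}.
\]
It satisfies the triangle inequality. Neither $H$ nor $H'$ has to contain $G$, and $H'$ need not be a subset of $H$.

We shall construct smaller and smaller sets on which many of the $r_v$ stay close to $\tau$. Assumption (A3) lets us halve a set at a loss of $O(\eps\tau)$, which we can afford only a bounded number of times. Assumption (A2) makes halving far cheaper, once we know a much smaller set that carries most of the rank. The two estimates can be used alternately forever, and this will be the contradiction. Both come from the following random construction, in which $k$ need not be an integer.

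\begin{lemma}\label{l-sample}
Let $G,H,B\subseteq V$ and $k>0$ satisfy $|H|\le k\le|G|$ and $|B|\le k/24$. There are a set $Q\supseteq B$ with $|Q|\le k/12$, a number $q\in[1/24,1]$, and a set $H'$ with $|H'|\le k/2$ that have the following properties.
\begin{itemize}
\item[(i)] For each $u\notin Q$, at most $24\tau|G|/k$ elements of $G$ isolate $u$ in $Q+u$.
\item[(ii)] Let $U$ be the random set that contains $Q$ and, independently, each element of $H\setminus Q$ with probability $q$ and each element of $G\setminus(H\cup Q)$ with probability $\rho=qk/|G|$. Put
\[
\kappa=\frac1{|G|}\sum_{v\in G}\EE\,\bigl|\{u\in U\setminus Q\mid v\text{ isolates }u\text{ in }U\}\bigr|.
\]
Then $\lambda_G(H,H')\le10\kappa$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\Psi(X)=|G|^{-1}\sum_{v\in G}r_v(X)$. For $u\notin X$, the increment $\Psi(X+u)-\Psi(X)$ is the fraction of elements of $G$ that isolate $u$ in $X+u$. Start with $Q=B$, and add an element as long as some increment exceeds $24\tau/k$. Since $\Psi\le\tau$, at most $k/24$ elements are added, and at the end (i) holds.

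Write $U_q$ and $\kappa(q)$ for the objects in (ii), and let $\psi(q)=\EE\,\Psi(U_q)$. This expectation is multilinear in the inclusion probabilities, which are proportional to $q$ outside $Q$. As in the Margulis--Russo formula, differentiation gives
\[
q\psi'(q)=\sum_{u\notin Q}\PP(u\in U_q)\,\EE\bigl[\Psi(U_q+u)-\Psi(U_q-u)\bigr]=\kappa(q).
\]
Choose $q$ to maximize $\kappa(q)$ on $[1/24,1]$, and let $\kappa$ be the maximum. Couple the sets so that $U_{1/24}\subseteq U_1$. Since $H\subseteq U_1$, we have
\[
\EE\,\lambda_G(H,U_{1/24})\le\psi(1)-\psi(1/24)\le\kappa\ln24 .
\]
Also $\EE|U_{1/24}|\le k/12+2k/24=k/6$. By Markov's inequality, some outcome $H'$ of $U_{1/24}$ has both size and loss at most three times these bounds. Finally, $3\ln24<10$.
\end{proof}

Note that $\EE|U\setminus Q|\le2qk$, and that every element of $G$ lies in $U$ with probability at least $\rho$.

\begin{lemma}\label{l-halve}
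Let $k>0$ and $|H|\le k\le|G|$. For every integer $j\ge0$ there is a set $H'$ with $|H'|\le2^{-j}k$ and $\lambda_G(H,H')\le40j\eps\tau$.
\end{lemma}

\begin{proof}
By the triangle inequality it suffices to treat $j=1$. Apply Lemma \ref{l-sample} with $B=\emptyset$, and count the pairs $(v,u)$ of elements of $U$ such that $v$ isolates $u$ in $U$. The event $v\in U$ is independent of the set of elements that $v$ isolates. So the expected count is at least $\rho|G|\kappa=qk\kappa$. By (A3) it is at most
\[
\eps\tau\,\EE|U|\le\eps\tau(k/12+2qk)\le4\eps\tau qk .
\]
Hence $\kappa\le4\eps\tau$.
\end{proof}

We say that $B$ \emph{serves} $G$ if $r_v(B)\ge0.8\tau$ for all $v\in G$. In this situation we call $v,v'\in G$ \emph{similar} if
\[
\dim\bigl(L_v|_B\cap L_{v'}|_B\bigr)\ge0.1\tau .
\]
In particular, each $v\in G$ is similar to itself.

\begin{lemma}\label{l-similar}
If $B$ serves $G$, then each $v\in G$ is similar to fewer than $\tau$ elements.
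\end{lemma}

\begin{proof}
Let $G'$ be the set of elements similar to $v$. Choose $J\subseteq B$ with $|J|=r_v(J)=r_v(B)\le\tau$. The projection on $J$ is injective on $L_v|_B$, so $r_{v'}(J)\ge0.1\tau$ for all $v'\in G'$. Suppose that $|G'|\ge\tau$. Lemma \ref{l-halve}, with $k=\tau$ and $j=5$, gives a set $H'$ with $|H'|\le\tau/32$ and $\lambda_{G'}(J,H')\le200\eps\tau\le\tau/15$. But all ranks of $H'$ are at most $\tau/32$, so this loss is at least $\tau/10-\tau/32>\tau/15$.
\end{proof}

Let $B$ serve $G$, and let $B\subseteq X$. A \emph{link} in $X$ is an ordered triple $(u,v,v')$ of distinct elements of $X\setminus B$ such that $v,v'\in G$ are not similar, and both isolate $u$ in $X-v-v'$. A link allows us to merge $v$ and $v'$ into one variable with a larger star. This is the only place where contractions are needed.

\begin{lemma}\label{l-links}
There are at most $2|B|$ pairwise disjoint links in $X$.
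\end{lemma}

\begin{proof}
Take $m\ge1$ disjoint links $(u_i,v_i,v_i')$, and delete all variables outside these links and $B$. For each $i$, the resulting space contains functions
\[
Z_{v_i}(Z_{u_i}+\gamma_iZ_{v_i'})\qquad\text{and}\qquad Z_{v_i'}(Z_{u_i}+\gamma_i'Z_{v_i})
\]
for some reals $\gamma_i,\gamma_i'$. If $\gamma_i=\gamma_i'=0$, we contract $u_iv_i$ and $u_iv_i'$. Otherwise we delete $u_i$, which makes $v_iv_i'$ an edge, and we contract this edge. The two functions involve only the variables of the $i$th link, so the operations for different links do not interfere. We obtain a minor $W'$ on $B\cup\{w_1,\dots,w_m\}$, where $w_i$ is the variable into which $v_i$ and $v_i'$ were merged.

For each $\ell\in L_{v_i}+L_{v_i'}$, the space $W'$ contains a function
\[
Z_{w_i}\Bigl(\sum_{b\in B}\ell_bZ_b+\text{a linear form in }Z_{w_1},\dots,Z_{w_m}\Bigr).
\]
Comparing the coefficients of the monomials $Z_{w_i}Z_b$, we get
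\[
D(W')\ge\sum_{i=1}^m\dim\bigl(L_{v_i}|_B+L_{v_i'}|_B\bigr)\ge(0.8+0.8-0.1)\tau m .
\]
By (A2), $1.5\tau m\le\tau(m+|B|)$.
\end{proof}

\begin{lemma}\label{l-cheap}
There is an absolute constant $C\ge1$, independent of $\eps$, with the following property. Let $B$ serve $G$, let $k>0$ and $|H|\le k\le|G|$, and let $k'=2^{-j}k$ for an integer $j\ge0$. Then there is a set $H'$ with $|H'|\le k'$ and
\[
\lambda_G(H,H')\le C\tau\left(\Bigl(\frac{|B|}{k'}\Bigr)^{1/4}+\frac k{|G|}\right).
\]
\end{lemma}

\begin{proof}
It suffices to treat $j=1$, since over successive halvings both terms form geometric series. If $|B|>k/24$, we can take $H'=\emptyset$. Otherwise apply Lemma \ref{l-sample}. We may assume that
\begin{equation}\label{e-kappa}
\kappa\ge16\tau k/|G|,
\end{equation}
and we shall prove that then $\kappa=O(\tau(|B|/k)^{1/4})$.

Put $G_0=G\setminus(H\cup Q)$. Let $\cN$ be the set of links $(u,v,v')$ in $U$ with $u\notin Q$ and $v,v'\in G_0$. We estimate $\EE|\cN|$ from both sides. All sums over $u$ below run over $U\setminus Q$.

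\emph{Lower bound.} Let $Y(u)$ be the set of those $v\in G_0\setminus U$ that isolate $u$ in $U$, and put $\sigma=\EE\sum_u|Y(u)|$. An element of $G$ outside $G_0\setminus U$ lies in $H\cup U$, and $\EE|H\cup U|\le3k$. Each such element isolates at most $\tau$ others. Hence, by \eqref{e-kappa},
\[
\sigma\ge|G|\kappa-3\tau k\ge|G|\kappa/2\ge8\tau k .
\]
Fix $v,v'\in G_0$ that are not similar. The event $v,v'\in U$ has probability $\rho^2$ and is independent of $U-v-v'$. Moreover, if $v,v'\in Y(u)$, then both isolate $u$ in $U-v-v'=U$. So the expected number of links $(u,v,v')\in\cN$ is at least $\rho^2$ times the expected number of $u$ with $v,v'\in Y(u)$. We sum over the ordered pairs $(v,v')$, and use Lemma \ref{l-similar} and the Cauchy--Schwarz inequality with $\EE|U\setminus Q|\le2k$. This gives
\begin{equation}\label{e-many}
\EE|\cN|\ \ge\ \rho^2\,\EE\sum_u|Y(u)|\bigl(|Y(u)|-\tau\bigr)\ \ge\ \rho^2\Bigl(\frac{\sigma^2}{2k}-\tau\sigma\Bigr)\ \ge\ \frac{\rho^2\sigma^2}{4k}\ \ge\ \frac{q^2k\kappa^2}{16}.
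\end{equation}

\emph{Upper bound.} Let $d(w)$ be the number of links in $\cN$ that contain $w$. By Lemma \ref{l-links}, a maximal disjoint subfamily of $\cN$ covers at most $6|B|$ elements, and these meet every member of $\cN$. Therefore
\begin{equation}\label{e-cover}
|\cN|\le\Bigl(6|B|\sum_wd(w)^2\Bigr)^{1/2}.
\end{equation}
For $u\notin Q$, let $I(u)$ be the number of elements of $G_0\cap U$ that isolate $u$ in $Q+u$. If $(u,v,v')\in\cN$, then $Q+u\subseteq U-v-v'$, so both $v$ and $v'$ are counted by $I(u)$. In particular, $u$ is the first entry of at most $I(u)^2$ links in $\cN$.

For $v\in G_0$, let $K(v)$ be the set of those $u$ for which $(u,v,v')\in\cN$ for some $v'$. We claim that $|K(v)|\le2\tau$. In the matroid of $r_v$, take a basis $J$ of $U$ and a basis $J'$ of $U\setminus J$. An element $u\in U\setminus(J\cup J')$ is spanned by each of the disjoint sets $J$ and $J'$. Neither contains the loop $v$, and for any $v'$ one of them avoids $v'$. Thus $v$ does not isolate $u$ in $U-v-v'$. This shows that $K(v)\subseteq J\cup J'$, and proves the claim.

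Since $\cN$ is symmetric in its last two entries, $v$ is the second or third entry of at most $2\sum_{u\in K(v)}I(u)$ links. Each $u$ lies in at most $I(u)$ of the sets $K(v)$. By the Cauchy--Schwarz inequality,
\[
\sum_wd(w)^2\le2\sum_uI(u)^4+16\tau\sum_v\sum_{u\in K(v)}I(u)^2\le\sum_u\bigl(2I(u)^4+16\tau I(u)^3\bigr).
\]
By Lemma \ref{l-sample}(i), $I(u)$ is a binomial variable with mean at most $24\tau$. It is independent of the event $u\in U$, because $u$ does not isolate itself. As $\tau\ge1$, its third and fourth moments are $O(\tau^3)$ and $O(\tau^4)$. Hence $\EE\sum_wd(w)^2=O(k\tau^4)$, and \eqref{e-cover} and Jensen's inequality give
\[
\EE|\cN|=O\bigl(\tau^2\sqrt{|B|k}\bigr).
\]
Comparing this with \eqref{e-many}, where $q\ge1/24$, we obtain $\kappa^2=O(\tau^2\sqrt{|B|/k})$.
\end{proof}

We can now prove the main result of this section.

\begin{theorem}\label{t-minor}
There is an absolute constant $\eps>0$ such that, for every $t>0$, every data space $W$ on $n\ge1$ variables with $D(W)\ge tn$ has a minor whose graph has average degree at least $\eps t$.
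\end{theorem}

\begin{proof}
With $C$ from Lemma \ref{l-cheap}, put $\theta_i=80C\,2^{-i/4}$. Fix a positive integer $i_0$ with $\theta_{i_0}\le1/20$, and let
\[
\eps=\frac1{4800(i_0+3)}.
\]
Suppose that $W$ is a counterexample. Let $\tau$ be the largest integer such that in some minor of $W$ all stars have dimension at least $\tau$. From any minor we can delete the variables one at a time, always choosing a star of dimension at most $\tau$. This proves (A2), and in particular $\tau\ge t>0$. Replace $W$ by a minor attaining $\tau$, and let $V$ and $n=|V|$ now refer to that minor. Then (A1)--(A3) hold.

We construct, for every $i\ge i_0$, sets $G_i,H_i,B_i\subseteq V$ such that
\begin{equation}\label{e-ind}
\begin{gathered}
|G_i|\ge2^{-i}n,\qquad |H_i|\le4^{-i}n,\qquad |B_i|\le8^{-i}n,\\
r_v(H_i)\ge(0.9+\theta_i)\tau\quad\text{and}\quad r_v(B_i)\ge0.8\tau\qquad\text{for all }v\in G_i .
\end{gathered}
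\end{equation}
This is absurd for large $i$, when $B_i$ is empty and $G_i$ is not.

To start, apply Lemma \ref{l-halve} with $G=H=V$, $k=n$ and $j=3i_0$. It gives a set of size at most $8^{-i_0}n$ with loss at most $\tau/40$. We take this set as both $H_{i_0}$ and $B_{i_0}$. By Markov's inequality, $r_v(H_{i_0})\ge0.95\tau$ for at least half of the elements $v\in V$. These form $G_{i_0}$.

Now suppose that \eqref{e-ind} holds for $i$. We apply Lemma \ref{l-cheap} twice, both times with $G=G_i$, $H=H_i$, $B=B_i$ and $k=4^{-i}n$. Note that $|B|/k\le2^{-i}$ and $k/|G|\le2^{-i}$.

First take $j=2$. We obtain $H_{i+1}$ of size at most $4^{-i-1}n$ with
\begin{equation}\label{e-Hloss}
\lambda_{G_i}(H_i,H_{i+1})\le3C\,2^{-i/4}\tau\le\tfrac14(\theta_i-\theta_{i+1})\tau .
\end{equation}
Next take $j=i-i_0$. We obtain a set of size at most $2^{i_0}8^{-i}n$, with loss at most $2C\,2^{-i_0/4}\tau\le\tau/800$. We halve this set $i_0+3$ more times by Lemma \ref{l-halve}, at a further loss of at most $\tau/120$. The result is a set $B_{i+1}$ of size at most $8^{-i-1}n$ with
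\begin{equation}\label{e-Bloss}
\lambda_{G_i}(H_i,B_{i+1})\le\tau/40 .
\end{equation}
By \eqref{e-Hloss}, at most a quarter of the elements of $G_i$ have $r_v(H_i)-r_v(H_{i+1})>(\theta_i-\theta_{i+1})\tau$. By \eqref{e-Bloss}, at most a quarter have $r_v(H_i)-r_v(B_{i+1})>0.1\tau$. The remaining elements form $G_{i+1}$, and \eqref{e-ind} holds for $i+1$.
\end{proof}

Kostochka \cite{Kos} and Thomason \cite{Tho} proved that a graph of average degree $d\ge2$ has a complete minor of order $\Omega(d/\sqrt{\log d})$. A data space with a complete graph consists of all QPBFs. Hence we have the following.

\begin{corollary}\label{c-clique}
If $t\ge2$ and $D(W)\ge tn$, then $W$ has as a minor the space of all QPBFs in $\Omega(t/\sqrt{\log t})$ variables.\qed
\end{corollary}

By the proof of Lemma \ref{l-transfer}, Boole's unaggregated problem for that many events is then a special case of \eqref{e-H}. The order of magnitude is best possible. Indeed, if $W$ is spanned by monomials, then its minors correspond to minors of $\Gamma(W)$, and random graphs show that the bound for graphs is tight \cite{Kos,FdlV}.

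\section{The Size of Sharp Models}\label{s-size}

A sharp model is not required to recognize inconsistent inputs, so lower bounds for the polytope of consistent inputs do not apply to it directly. We therefore encode a hard polytope in a family of inputs that are all consistent. As in \cite{KMM}, consistency is obtained by reserving enough probability for singleton atoms.

Let $R$ be a graph on $\{1,\dots,m\}$, with stability number $\alpha(R)$ and stable set polytope $\STAB(R)$. Let $R^+$ be obtained by adding six vertices $o,s,a,b,a',b'$, each adjacent to all other vertices. Let $\Pi$ be the unit cube with a coordinate $\beta_i$ for each vertex of $R$, and a coordinate $\beta_{ij}$ for each nonadjacent pair.

\begin{lemma}\label{l-gadget}
Let $W$ be a data space on the vertices of $R^+$ whose graph contains $R^+$. For each of the two bounds there are an affine map $\beta\mapsto p_\beta$ from $\Pi$ to the consistent inputs, and a function $F\in W$, such that the gap
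\[
g(\beta)=LB_W(p_\beta)-p_\beta(F),\qquad\text{respectively}\qquad g(\beta)=p_\beta(F)-UB_W(p_\beta),
\]
is nonnegative and has the following properties.
\begin{itemize}
\item[(i)] The projection of $\{\beta\in\Pi\mid g(\beta)=0\}$ on the coordinates $\beta_i$ is $\STAB(R)$.
\item[(ii)] $\alpha(R)=\max_{\beta\in\Pi}\bigl(\sum_i\beta_i-10m^3g(\beta)\bigr)$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\at S$ for the unit mass on the atom $S$. Call two signed measures \emph{equivalent} if they give the same integral to every monomial of degree one or two. Put $\delta=1/(10m^2)$. A signed measure $\mu$ defines the input
\[
F\ \longmapsto\ F(0)+\delta\sum_S\mu(S)\bigl(F(\chi_S)-F(0)\bigr),
\]
which depends only on the equivalence class of $\mu$. If $\mu\ge0$ has total mass at most $1/\delta$, then $\delta\mu$, completed by mass on the empty atom, realizes this input. Define
\begin{align*}
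\mu_\beta={}&\at{o,s}+\sum_i\beta_i\bigl(\at{o,i}+\at{s,i}-\at i-\at o-\at s\bigr)\\
&+\sum_{ij\notin E(R)}\beta_{ij}\bigl(\at{i,j}-\at i-\at j\bigr),\\
\pi^U={}&m\Bigl(\at o+\at s+\sum_i\at i\Bigr),\\
\pi^L={}&m\Bigl(\at o+\at{s,a'}+\at{s,b'}+\at{a',b'}+\sum_i\bigl(\at{i,a}+\at{i,b}+\at{a,b}\bigr)\Bigr).
\end{align*}
Let $p_\beta$ be defined by $\mu_\beta+\pi^U$ for the upper bound, and by $\mu_\beta+\pi^L$ for the lower bound.

The measure $\mu_\beta$ has total mass at most $1$. It can be negative only on $\{o\}$, $\{s\}$ and the sets $\{i\}$, where it is at least $-m$. So $\mu_\beta+\pi^U\ge0$. In $\pi^L$ we may replace each sum $\at{i,a}+\at{i,b}+\at{a,b}$ by the equivalent sum $\at i+\at a+\at b+\at{i,a,b}$, and likewise for $s,a',b'$. After this replacement $\mu_\beta+\pi^L$ is nonnegative too. In both cases the total mass is at most $4m^2+5m+1\le1/\delta$. Thus $p_\beta$ is consistent. Since $\Gamma(W)$ contains $R^+$, every realization of $p_\beta$ satisfies
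\begin{equation}\label{e-data}
\PP(A_o\cap A_s)=\delta,\qquad \PP(A_s\cap A_i)=\delta\beta_i,\qquad \PP(A_i\cap A_j)=0\quad(ij\in E(R)).
\end{equation}

For the upper bound we take Kounias' function \cite{Kou}
\[
F=Z_o+(1-Z_o)\sum_{u\ne o}Z_u ,
\]
which is at least the indicator of the union. For the lower bound we take the Bonferroni function
\[
F=\nu-\binom\nu2,\qquad\text{where }\nu=Z_o+Z_a+Z_b+Z_{a'}+Z_{b'},
\]
which is at most that indicator. Both belong to $W$, and so $g\ge0$. Call an atom \emph{tight} if $F$ equals the indicator of the union on it. Both functions are integer valued. Hence, in an optimal realization, the atoms that are not tight have total probability at most $g(\beta)$.

We claim that a tight atom of positive probability that contains $s$ and some $i\in\{1,\dots,m\}$ also contains $o$. For the upper bound this holds because a tight atom without $o$ has at most one element. For the lower bound, a nonempty tight atom contains one of $o,a,b,a',b'$. But the input gives probability zero to the intersections of $A_s$ with $A_a$ and $A_b$, and to those of $A_i$ with $A_{a'}$ and $A_{b'}$. This proves the claim.

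In an optimal realization put $z_i=\PP(A_i\mid A_o\cap A_s)$. By \eqref{e-data} and the claim,
\[
z\in\STAB(R)\qquad\text{and}\qquad z_i\le\beta_i\le z_i+g(\beta)/\delta .
\]
So the projection in (i) is contained in $\STAB(R)$, and the maximum in (ii) is at most $\alpha(R)$.

Conversely, take a random stable set $S$ of $R$, and put $\beta_i=\PP(i\in S)$ and $\beta_{ij}=\PP(i,j\in S)$. Then $\mu_\beta$ is equivalent to the distribution of $S\cup\{o,s\}$. Adding $\pi^U$ or $\pi^L$ as originally defined, and scaling, we get a realization of $p_\beta$ all of whose atoms are tight. Hence $g(\beta)=0$, which completes the proof of (i) and (ii).
\end{proof}

We need two results from the literature.
\begin{itemize}
\item (Reed and Wood \cite[Theorem 15 and the note after it]{RW}.) A graph of average degree at least $6.929e$ contains, as a minor, every graph with $e$ edges and no isolated vertices. Such a minor can be found in polynomial time.
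\item (Pelleriti and Pokutta \cite[Main Theorem 4]{PP}.) There are constants $c_0>0$ and $\Delta$ such that, for every large $m$, some graph $R$ with $m$ vertices and maximum degree at most $\Delta$ has the following property: every linear or semidefinite extended formulation of $\STAB(R)$ has size at least $2^{c_0m}$.
\end{itemize}

\begin{theorem}\label{t-size}
There are absolute constants $c>0$ and $t_0$ with the following property. Let $W$ be any data space on $n$ variables with $D(W)\ge tn$, where $t\ge t_0$. Then every lower-sharp model and every upper-sharp model for $W$, linear or semidefinite, has size at least $2^{ct}$.
\end{theorem}

\begin{proof}
Let $R$ be the graph of Pelleriti and Pokutta on $m=\lfloor c_1t\rfloor$ vertices. The graph $R^+$ has at most $(\Delta/2+6)m+15$ edges. If $c_1>0$ is a small enough constant and $t$ is large, then Theorem \ref{t-minor} and the result of Reed and Wood give a minor $W'$ of $W$, on the vertices of $R^+$, whose graph contains $R^+$. By Lemma \ref{l-transfer}, a sharp model of size $N$ for $W$ yields one for $W'$.

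In this model substitute $p=p_\beta$ from Lemma \ref{l-gadget}, and regard $\beta$ as a variable. Add the constraints $\beta\in\Pi$. Add also the constraint that the objective be at most $p_\beta(F)$ for the lower bound, or at least $p_\beta(F)$ for the upper bound. For a given $\beta\in\Pi$, the resulting system is solvable exactly when $g(\beta)=0$. By Lemma \ref{l-gadget}(i), it is an extended formulation of $\STAB(R)$, of size at most $N+m(m+1)+1$. Therefore $N\ge2^{c_0m}-m(m+1)-1$, which is at least $2^{ct}$ for suitable $c$ and $t_0$.
\end{proof}

This answers the question in the introduction.

\begin{corollary}\label{c-main}
Let $n^3\le N\le2^n$ and $n\ge10$. The largest value of $D(W)$, over all data spaces on $n$ variables that have a lower-sharp model of size at most $N$, is $\Theta(n\log N)$. The same holds for upper-sharp models, and in both cases it holds for linear as well as for semidefinite models.
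\end{corollary}

\begin{proof}
Theorem \ref{t-size} gives $D(W)\le n\max\{t_0,\,c^{-1}\log_2N\}$. Conversely, apply Theorem \ref{t-upper} with $h=\lfloor\log_2(N/(2n^2))\rfloor$. We have $2\le h\le n-1$ and $h\ge\frac13\log_2N-2$. Hence $h\ge\frac16\log_2N$, and $D(W_T)\ge\frac1{12}n\log_2N$.
\end{proof}

For $h=\lceil\log_2n\rceil$, the bounds for $W_T$ can be computed in polynomial time. Our last result indicates that no algorithm can handle substantially more data.

\begin{corollary}\label{c-eth}
For each $n$ let $W_n$ be a data space on $n$ variables, with a rational basis of encoding length polynomial in $n$, and suppose that $D(W_n)/(n\log n)\to\infty$. Assume that $LB_{W_n}$ or $UB_{W_n}$ can be computed in polynomial time for consistent rational inputs, given by their values on this basis. Then, for every fixed $\Delta$, the stability number of graphs with $m$ vertices and maximum degree $\Delta$ can be computed by circuits of size $2^{o(m)}$.
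\end{corollary}

The conclusion contradicts the nonuniform exponential time hypothesis, by the sparsification lemma and the standard reductions \cite{IPZ}.

\begin{proof}
Given $m$, take the least $n$ with $\eps D(W_n)/n\ge7((\Delta/2+6)m+15)$, where $\eps$ is the constant of Theorem \ref{t-minor}. Then $n=2^{o(m)}$. As advice we store the basis of $W_n$, the operations that produce the minor in Theorem \ref{t-minor}, and the graph of that minor. Given $R$, we find $R^+$ as a minor of this graph by the algorithm of Reed and Wood. The proofs of Lemmas \ref{l-transfer} and \ref{l-gadget} then let us evaluate $g$ at rational points of $\Pi$ in polynomial time.

The function $g$ is convex, and $0\le g\le m+6$. Thus we have a membership oracle for the convex body
\[
\{(\beta,\zeta)\mid\beta\in\Pi,\ g(\beta)\le\zeta\le m+7\},
\]
which contains a known ball of radius $1/2$. By the ellipsoid method \cite[Section 4.3]{GLS}, we can maximize $\sum_i\beta_i-10m^3\zeta$ over it to within $1/3$ in polynomial time. By Lemma \ref{l-gadget}(ii), rounding gives $\alpha(R)$. The whole computation takes time polynomial in $n$ and $m$.
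\end{proof}

\section{Conclusions}

We have determined, up to a constant factor, how much pairwise information a model of given size can turn into a best possible bound for the probability of a union. Polynomial size allows a factor of order $\log n$ more than the Pr\'ekopa--Gao aggregation uses. This is attained by keeping all pairwise probabilities that involve a few distinguished events. Neither arbitrary real weights nor semidefinite constraints improve the order of magnitude. We end with three remarks.

\begin{remark}
The consistent inputs for $W$ form a linear image of the correlation polytope. Passing to a minor corresponds to passing to a face of this image. When the graph of the minor contains $R$, the face on which $p_{ij}=0$ for all $ij\in E(R)$ projects onto $\STAB(R)$. Hence every linear image of the correlation polytope that retains the $n$ diagonal coordinates and has dimension at least $n+tn$ has linear and semidefinite extension complexity $2^{\Omega(t)}$.
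\end{remark}

\begin{remark}
Theorem \ref{t-minor} and Corollaries \ref{c-clique} and \ref{c-eth} do not depend on the recent preprint \cite{PP}. If we use instead the bounded degree graphs of G\"o\"os, Jain and Watson \cite{GJW}, the proof of Theorem \ref{t-size} gives $2^{\Omega(t/\log t)}$ for linear models.
\end{remark}

\begin{remark}
A small value of $D(W)$ is necessary for a small sharp model, and we do not claim that it is sufficient. In particular, the weighted data of \cite{YATw} have $D(W)\le n$, so our results do not decide their complexity, which is asked for in \cite{KMM}. Our proofs also use that all individual probabilities are kept. We do not know the answer when these may be aggregated too, or when intersections of three or more events are available.
\end{remark}

\end{document}
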